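\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\bd}{\bar d}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Latent Diffusions Should Stop at the Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent diffusion models can score better when the backward process is interrupted before its last steps. The effect has been attributed to dimensionality reduction, but its existing derivation is for Gaussian data, relies on estimation error, and gives no effect for the exact score. We prove that dimensionality reduction alone produces it, for arbitrary data distributions, and we compute when to stop. Consider a linear autoencoder with latent dimension $d$ and mean squared reconstruction error $\eps^2$. Among all latent distributions, the one whose decoding is closest to the data in energy distance is the output of a diffusion stopped at an explicit random noise variance, of mean $\eps^2/(d-1)$. A deterministic early stop beats full denoising for all data with $\eps>0$ and a bounded latent density if and only if $d\ge3$, as in Stein's paradox. If $d\ge5$ and all samples have the same reconstruction error, the best deterministic noise variance lies between $\eps^2/(d+2)$ and $\eps^2/(d-1)$, whatever the distribution of the codes. These results extend to a family of maximum mean discrepancies. We also show that early stopping lowers the Fr\'echet distance in almost every linear feature space, and we extend the stopping rule to nonlinear autoencoders with explicit error terms.
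\end{abstract}

\section{Introduction}
\label{sec:intro}

A latent diffusion model \citep[LDM,][]{rombach} is built in two stages. An autoencoder (AE) maps the data to short codes, and a diffusion model then learns the distribution of these codes. The design takes for granted that the best input for the decoder is a sample of the encoded data.

\citet{wu} found evidence to the contrary. In their experiments the Fr\'echet inception distance (FID) of an LDM is U-shaped along the backward process, and so are the maximum mean discrepancy (MMD) and the sliced Wasserstein distance. The FID of a pixel-space model improves until the end. They put forward three claims: the effect is intrinsic to dimensionality reduction, smaller latent spaces call for earlier stopping, and the AE alone predicts when to stop.

Their analysis, for Gaussian data and linear AEs, leaves the cause open. With the exact score the distance they study is monotone \citep[Proposition~4.1]{wu}. A gain appears only when the variances are misestimated in a suitable direction, and it vanishes as the sample grows. Yet they observe the same U-shape for the ``noisy AE'', which adds noise to the true codes and involves no learned score.

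We identify a mechanism that works with the exact score. Discarding a residual of norm $\eps$ lowers the squared distance from a data point to every decoded sample by $\eps^2$. Isotropic latent noise of variance $s$ is almost orthogonal to any fixed direction, so it raises all squared distances by about $sd$. The two effects cancel when
\begin{equation}
\label{eq:rule}
\text{noise variance at the stopping time}\ \approx\ \frac{\text{squared reconstruction error}}{\text{latent dimension}}.
\end{equation}
This cancellation has an exact form, valid for every data distribution with a finite second moment.

\paragraph{Contributions and organization.} For linear AEs and the discrepancies defined in Section~\ref{sec:setup}, we prove all three claims without a model for the data.
\begin{itemize}
\item We find the best of all latent distributions. It is an early-stopped diffusion, its stopping rule depends on the data only through the reconstruction error, and it stops earlier in smaller latent spaces (Section~\ref{sec:optimal}).
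\item We find the exact latent dimension from which a deterministic early stop always helps. We then prove \eqref{eq:rule} with explicit constants and compare this stop with the best latent distribution (Sections~\ref{sec:threshold}--\ref{sec:general}).
\item For the Fr\'echet distance, we characterize the linear feature maps under which early stopping helps. The monotone case of \citet{wu} belongs to a null set of exceptions, and random features give \eqref{eq:rule} again (Section~\ref{sec:frechet}).
\item For nonlinear AEs, we compute the whole curve of the noisy AE up to explicit error terms, which gives a variance matching version of \eqref{eq:rule} (Section~\ref{sec:nonlinear}).
\end{itemize}

\section{Related work}

\paragraph{Stopping time of diffusion models.} The closest work is \citet{wu}, from which we take the question, the linear model and the noisy AE. Other analyses trade the bias of early stopping against an error of the learned model: optimization and discretization errors in \citet{hurault}, and finite-sample errors in \citet{achilli} and \citet{leeluo}. The gain studied here is present without any of these errors. Further empirical gains come from ending latent sampling early \citep{hsu} and from adding noise to generated codes \citep{liu}. \citet{jayasumana} regard non-monotonicity as a defect of FID. Our results show that it also occurs for discrepancies that separate all distributions. The failure of low-distortion reconstructions to match the data distribution is the subject of \citet{blau}.

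\paragraph{Potential theory.} Replacing a measure by one that lives on a given set and has the same potential there is called balayage. It is classical that this is an orthogonal projection for the energy \citep{landkof}. For pure power kernels, the identity in our Lemma~\ref{lem:sweep} is known in analytic form, as weak balayage onto a hyperplane \citep{dragnev} and as a mollification formula for multiquadrics \citep{beatson}. Our proof uses Bessel processes in the manner of \citet{molchanov}, and similar Student kernels appear in \citet{xu}. We use the identity to express the best latent distribution as a stopping rule. The results on deterministic stopping rest on separate differential inequalities (Lemma~\ref{lem:diff}).

\paragraph{Effects of high dimension.} Our threshold $d\ge3$ comes from superharmonicity, like the one in the estimation of a normal mean \citep{stein}. Our condition for general linear decoders resembles that of \citet{bock}. \citet{muandet} study a different Stein effect, in which shrinkage reduces the sampling error of a kernel mean. Section~\ref{sec:nonlinear} builds on the known principle that radial kernels see high-dimensional noise mainly through its norm \citep{elkaroui,zhu}.

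\section{Notations and problem setup}
\label{sec:setup}

A prime denotes an independent copy, $|\cdot|$ is the Euclidean norm, and $\xi\sim\cN(0,I_d)$ is independent of all other variables. All distributions have a finite second moment.

\paragraph{Latent diffusion models.} Let $X\sim p_0$ be the data, in $\R^D$. As in \citet{wu}, the encoder is a matrix $P\in\R^{d\times D}$ with $PP^\top=I_d$, and the decoder is $P^\top$. Principal component analysis (PCA) is one example. The code, the residual and the reconstruction error are
\[
U=PX,\qquad V=X-P^\top U,\qquad \eps^2=\E|V|^2 .
\]
The dependence between $U$ and $V$ is arbitrary.

The forward diffusion at time $t$ has the law of $b_tU+a_t\xi$, where $b_0=1$ and $a_0=0$ \citep{song}. With the exact score and initialization, the backward process runs through the same laws \citep{anderson}. We divide the iterate by $b_t$ before decoding, as in the parametrization of \citet{karras}. For any schedule, the decoder then receives a sample of
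\[
\nu_s=\mathrm{law}(U+\sqrt s\,\xi),\qquad s=a_t^2/b_t^2 .
\]
We call $s\ge0$ the noise level. Full denoising is $s=0$, and a larger $s$ means an earlier stop. The undivided iterate of the variance-preserving (VP) schedule, for which $a_t^2+b_t^2=1$, is treated in Sections~\ref{sec:general}, \ref{sec:frechet} and~\ref{sec:nonlinear}.

\paragraph{Problem setup.} Wasserstein distances in the data space cannot show a gain. Every decoded sample $Y$ satisfies $|X-Y|\ge|V|$ under every coupling, with equality for $Y=P^\top U$. Hence $\nu_0$ minimizes these distances, for any data. We study the two kinds of criteria that are computed in practice, kernel discrepancies and Fr\'echet distances of features.

Fix $\alpha<2$ and $c\ge0$, with $c>0$ if $\alpha\le0$. Let $f(q)=q^{\alpha/2}/\alpha$, or $f(q)=\frac12\log q$ if $\alpha=0$. For random vectors $X,Y$, or their laws, set
\[
\cE(X,Y)=\E\big[2f(c^2+|X-Y'|^2)-f(c^2+|X-X'|^2)-f(c^2+|Y-Y'|^2)\big].
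\]
Then $\cE^{1/2}$ is a metric (Lemma~\ref{lem:fourier}). The case $(\alpha,c)=(1,0)$ is the \emph{energy distance} \citep{szekely}. For $\alpha<0$, $\cE$ is a multiple of the squared MMD with a rational quadratic, or inverse multiquadric, kernel \citep{binkowski}. We write
\[
\beta=1-\alpha/2,\qquad \bd=d+\alpha-2=d-2\beta .
\]
Thus $f'(q)=\frac12q^{-\beta}$, and $\bd=d-1$ for the energy distance. Our object of study is
\[
\cL(s)=\cE\big(p_0,P^\top_\#\nu_s\big).
\]
Note that $\cL(0)$ is also the discrepancy between the data and their reconstructions.

\section{Optimal stopping for arbitrary data distributions}

We first optimize over all latent distributions, and then over deterministic noise levels. All proofs are in the Appendix.

\subsection{The best latent distribution}
\label{sec:optimal}

Assume $\bd>0$. For $r\ge0$, let $\pi_r$ be the law of the first time at which the squared Bessel process
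\begin{equation}
\label{eq:bessel}
\mathrm dR_t=-\bd\,\mathrm dt+2\sqrt{|R_t|}\,\mathrm dB_t,\qquad R_0=c^2+r,
\end{equation}
hits $c^2$. For $c=0$, this is the law of $r/\chi^2_{d+\alpha}$ \citep{going}. Given $X$, draw $S\sim\pi_{|V|^2}$, and define
\[
\nu^\star=\mathrm{law}(U+\sqrt S\,\xi),\qquad \cL^\star=\cE(p_0,P^\top_\#\nu^\star).
\]

\begin{theorem}
\label{thm:optimal}
Let $\bd>0$. For every data distribution $p_0$ and every distribution $\nu$ on $\R^d$,
\begin{equation}
\label{eq:pythagoras}
\cE(p_0,P^\top_\#\nu)=\cL^\star+\cE(\nu^\star,\nu).
\end{equation}
Hence $\nu^\star$ is the unique best latent distribution. Moreover:
\begin{enumerate}
\item[(i)] $\E[S\mid X]=|V|^2/\bd$, and $\nu^\star=\nu_0$ if and only if $\eps=0$.
\item[(ii)] If the range of $P^\top$ is enlarged, the law of $S$ given $X$ decreases in the stochastic order.
\end{enumerate}
\end{theorem}

The law $\nu^\star$ is produced by early stopping. One draws $r$ from the law of $|V|^2$, draws $S\sim\pi_r$, runs the backward diffusion for the law of $U$ given $|V|^2=r$, and stops at noise level $S$. If $|V|$ is independent of $U$, as for Gaussian data and PCA, the ordinary unconditional model suffices. No other sampler and no other encoder can do better with this decoder.

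The theorem contains the three claims recalled in the introduction. Full denoising is optimal exactly when the AE is lossless, as in pixel space. A smaller latent space requires an earlier stop. Finally, the stopping rule can be computed from the reconstruction errors, before any diffusion model is trained.

\subsection{A dimension threshold for deterministic stopping}
\label{sec:threshold}

In practice all samples are stopped at the same time. This could be harmful, since samples that are reconstructed well receive noise that they do not need. Above a fixed dimension, the gain nevertheless always prevails.

\begin{theorem}
\label{thm:threshold}
\begin{enumerate}
\item[(i)] Let $d\ge4-\alpha$ and $\eps>0$. If $c=0$, assume also that $\E|U-U'|^{\alpha-2}<\infty$, which holds when $U$ has a bounded density. Then $\cL'(0)<0$.
\item[(ii)] Let $d<4-\alpha$. There is a compactly supported distribution on $\R^{d+1}$ whose $d$-dimensional PCA code has a smooth density, such that $\eps>0$ and $\cL(s)>\cL(0)$ for all $s>0$.
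\end{enumerate}
\end{theorem}

For the energy distance the threshold is $d=3$. For $c>0$, part (i) asks nothing of the data except that the AE loses something.

\subsection{Location of the optimal stopping time}

The next result establishes the U-shape and locates its minimum.

\begin{theorem}
\label{thm:window}
Let $d\ge6-\alpha$ and $\eps>0$, and suppose that $0\le\eps_-\le|V|\le\eps_+$ almost surely. Then $\cL$ is strictly decreasing on $[0,\eps_-^2/(d+2)]$ and strictly increasing on $[\eps_+^2/\bd,\infty)$. In particular, every minimizer $s^\star$ satisfies
\[
\frac{\eps_-^2}{d+2}\ \le\ s^\star\ \le\ \frac{\eps_+^2}{d+\alpha-2}.
\]
\end{theorem}

The bounds depend neither on the bandwidth $c$ nor on the law of the codes, which may be discrete, multimodal or supported on a manifold. If $|V|$ is constant and $d=32\times32\times4$, they determine the optimal noise level for the energy distance to within $0.1\%$.

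We now compare the deterministic level $\bar s=\eps^2/\bd$ with the best of all latent distributions. The reference is $\cL(0)-\cL^\star$, the part of the error of full denoising that any change of sampler could remove.

\begin{theorem}
\label{thm:efficiency}
Let $\bd\ge8$ and $\eps>0$. Suppose that $\E[(|V|^2/\eps^2-1)^2\mid U]\le\kappa$ almost surely, and that
\[
\zeta:=\kappa+\frac{8(1+c^2/\eps^2)}{\bd-2}<1 .
\]
Then
\[
\frac{\cL(\bar s)-\cL^\star}{\cL(0)-\cL^\star}\le\frac{\zeta}{(1-\sqrt\zeta)^2}.
\]
If $|V|$ is independent of $U$, this ratio is at most $\zeta^2$.
\end{theorem}

For a constant residual norm and the energy distance, stopping at $\bar s$ therefore removes all but a fraction $O(d^{-2})$ of the avoidable error. For centered Gaussian data with eigenvalues $\sigma_j^2$ and PCA, one can take $\kappa=2\sum_{j>d}\sigma_j^4/(\sum_{j>d}\sigma_j^2)^2$, which is small when the discarded variance is spread over many directions. Corollary~\ref{cor:examples} shows that the avoidable error can be almost the whole error.

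Sampling error works in the same direction. Suppose that the model reproduces a random law $\tilde\nu$ with mean $\nu_0$, such as the empirical law of the training codes. By Lemma~\ref{lem:fourier}, its expected discrepancy at level $s$ is $\cL(s)+\E\,\cE(\tilde\nu*\cN(0,sI_d),\nu_s)$, and the second term is non-increasing in $s$. The strict gain in Theorem~\ref{thm:threshold} and the lower bound in Theorem~\ref{thm:window} thus persist.

\subsection{Generalization to other linear decoders and to the VP iterate}
\label{sec:general}

Let the decoder be any nonzero matrix $G\in\R^{D\times d}$, with least-squares code $U=G^+X$ and residual $V=X-GU$.

\begin{proposition}
\label{prop:general}
Let $c>0$ and $\E|V|^2>0$. The function $s\mapsto\cE(X,Y_s)$ has a negative derivative at $0$ in both of the following cases:
\begin{enumerate}
\item[(i)] $Y_s=G(U+\sqrt s\,\xi)$ and $\|G\|_F^2\ge(4-\alpha)\|G\|_\op^2$;
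\item[(ii)] $Y_s=G(\sqrt{1-s}\,U+\sqrt s\,\xi)$, $|GU|\le M$ almost surely, and $\|G\|_F^2\ge(4-\alpha)\|G\|_\op^2+2M^2$.
\end{enumerate}
\end{proposition}

The stable rank of the decoder takes the place of $d$. In case (ii), which is the undivided VP iterate, some restriction on the scale of the codes is necessary: if $U\sim\cN(0,I_d)$, the law of $Y_s$ does not depend on $s$.

\section{Fr\'echet distance in a feature space}
\label{sec:frechet}

FID compares the means and covariances of features \citep{heusel}. When the means agree, it equals
\[
d_F^2(\Sigma_1,\Sigma_2)=\tr\big(\Sigma_1+\Sigma_2-2(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\big).
\]
We show that linear features are enough to create a gain.

In this section the code $U$ may be any function of $X$ with $\Cov U\succ0$. The decoder $u\mapsto g_0+Gu$ is fitted by least squares, so $V=X-g_0-GU$ is centered and uncorrelated with $U$. PCA is a special case. We assume that $G\neq0$ and $\eps^2=\E|V|^2>0$. For $A\in\R^{m\times D}$ and $Y_s=g_0+G(U+\sqrt s\,\xi)$, set
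\[
F_A(s)=d_F^2\big(\Cov(AY_s),\Cov(AX)\big),\qquad N=AGG^\top A^\top,\qquad R=A\Cov(V)A^\top .
\]

\begin{theorem}
\label{thm:frechet}
\begin{enumerate}
\item[(i)] If $NR=0$, then $F_A$ is non-decreasing. Otherwise $F_A'(0)<0$. For each $m\ge1$, the second case holds for Lebesgue-almost every $A$.
\item[(ii)] Let $A$ have independent $\cN(0,1)$ entries. For $u>0$, put
\[
s_1=\frac{\eps^2}{\|G\|_F^2},\qquad k=\min\Big(\frac{\|G\|_F^2}{\|G\|_\op^2},\frac{\eps^2}{\|\Cov V\|_\op}\Big),\qquad \eta=C_0\sqrt{\frac{m+u}{k}},
\]
where $C_0$ is a universal constant. If $\eta\le1/2$, then with probability at least $1-4e^{-u}$ every minimizer $s^\star$ of $F_A$ satisfies
\[
\frac{1-\eta}{1+\eta}\le\frac{s^\star}{s_1}\le\frac{1+\eta}{1-\eta},\qquad\text{and}\qquad F_A(s_1)\le64\,\eta^2F_A(0).
\]
\end{enumerate}
\end{theorem}

The condition $NR=0$ says that the features keep the retained and the discarded directions exactly orthogonal. This holds for PCA with $A=I_D$, the case analyzed by \citet{wu}, and it fails after almost any perturbation of $A$. For PCA we have $s_1=\eps^2/d$, which is \eqref{eq:rule}. No homogeneity of $|V|$ is needed here.

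The theorem also covers the undivided VP iterate when $\E U=0$ and $\Cov U\prec I_d$. Its covariance is $\Cov U+s(I_d-\Cov U)$ with $s=a_t^2$. The same proof then applies on the available range of $s$, with $G$ replaced by $G(I_d-\Cov U)^{1/2}$ in $N$, $s_1$ and $k$. For PCA the rule becomes $a_t^2\approx\sum_{j>d}\sigma_j^2\big/\sum_{j\le d}(1-\sigma_j^2)$.

\section{Nonlinear autoencoders}
\label{sec:nonlinear}

We return to the discrepancy $\cE$. Let the encoder $E$ and the decoder $G$ be measurable maps, and let $Y=G(b_tE(X)+a_t\xi)$ be the output of the noisy AE at time $t$, for any schedule. Fix a function $K$ of $X$, such as the code, a class label or a constant. For $Z\in\{X,Y\}$, let $\tilde Z$ be a conditionally independent copy of $Z$ given $K$, and set
\[
m_Z=\E[Z\mid K],\qquad \tau_Z=\E|Z-m_Z|^2,\qquad \delta_Z^2=f(c^2+2\tau_Z)-\E f(c^2+|Z-\tilde Z|^2).
\]
Since $\E|Z-\tilde Z|^2=2\tau_Z$, the quantity $\delta_Z^2$ is a gap in Jensen's inequality. It is small when $|Z-\tilde Z|$ concentrates. We assume $\tau_X>0$.

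\begin{theorem}
\label{thm:nonlinear}
We have $|\cE(X,Y)^{1/2}-\Lambda|\le\delta_X+\delta_Y$, where $\Lambda\geq0$ is given by
\begin{align*}
\Lambda^2=\E\big[&2f(c^2+|m_X-m_Y'|^2+\tau_X+\tau_Y)\\
&-f(c^2+|m_X-m_X'|^2+2\tau_X)-f(c^2+|m_Y-m_Y'|^2+2\tau_Y)\big].
\end{align*}
Let $\gamma^2=(c^2+2\tau_X)^{-\beta}\,\E|m_X-m_Y|^2$. Then $\Lambda\le\gamma$ if $\tau_Y=\tau_X$, and in all cases
\[
\Lambda\ge\frac{\sqrt{\beta/2}\;|\tau_Y-\tau_X|}{(c^2+\tau_X+2\tr\Cov Y)^{(\beta+1)/2}}-\gamma .
\]
\end{theorem}

Up to the errors $\delta_X$, $\delta_Y$ and $\gamma$, the discrepancy thus vanishes when $\tau_Y=\tau_X$ and only then. If $K=E(X)$ and $G(K)=\E[X\mid K]$, then $\tau_X$ is the reconstruction error $\eps^2$. The rule is then to stop when the variance that the latent noise induces in the output equals $\eps^2$. Here are two cases in which the errors can be bounded.

\begin{corollary}
\label{cor:examples}
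Let $\cE$ be the energy distance.
\begin{enumerate}
\item[(i)] In the setting of Section~\ref{sec:setup}, let $V\neq0$ be centered, Gaussian and independent of $U$, and let $k=\eps^2/\|\Cov V\|_\op$. Then
\[
\cL(\eps^2/d)\le2\sqrt2\,\eps\Big(\frac1k+\frac1d\Big),\qquad
\cL(0)^{1/2}\ge\frac{\eps^2}{2(2\tr\Cov X)^{3/4}}-\Big(\frac{\sqrt2\,\eps}{k}\Big)^{1/2}.
\]
\item[(ii)] Let $p_0$ satisfy a Poincar\'e inequality with constant $C_P$, let $E$ and $G$ be Lipschitz with constants $L_E$ and $L_G$, and take $K$ constant. Then
\[
\Lambda^2=2\sqrt{|\E X-\E Y|^2+\tau_X+\tau_Y}-\sqrt{2\tau_X}-\sqrt{2\tau_Y},
\]
with $\delta_X^2\le2C_P/\sqrt{2\tau_X}$ and $\delta_Y^2\le2L_G^2(b_t^2L_E^2C_P+a_t^2)/\sqrt{2\tau_Y}$.
\end{enumerate}
\end{corollary}

In (i), suppose that the AE discards a fixed fraction of the variance. As $k$ and $d$ grow, early stopping multiplies the total error by $O(1/k+1/d)$. The score of the reconstructions is therefore far from being a lower bound on the score of generated samples.

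In (ii), suppose that the last layer of $G$ is affine and fitted by least squares. At $t=0$ we then have $\E Y=\E X$ and $\tau_Y=\tau_X-\eps^2$. If $\tau_X$, $\tau_Y$ and $\eps^2$ are of order $D$ and the other constants are bounded, full denoising has an energy distance of order $D^{1/2}$. At any time at which the noise has restored the missing variance without moving the mean, this distance is $O(D^{-1/2})$.

\section{Conclusion}

For the kernel discrepancies considered here, the encoded data are never the best input for a lossy linear decoder. The best input carries noise that makes up for the discarded variance, and an early-stopped diffusion supplies it. This accounts for a U-shaped curve with the exact score, for its absence in pixel space, and for its dependence on the latent dimension.

The gain concerns distributional criteria. The noise does not recover the discarded detail, and Wasserstein distances in the data space do not improve. Our exact results also require a linear decoder and, for the Fr\'echet distance, linear features. We have not measured the error terms of Theorem~\ref{thm:nonlinear} on trained networks. Doing so requires only the AE, and would test how closely \eqref{eq:rule} predicts the stopping times observed on images.

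\newpage
\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\section{Useful lemmas on the kernels}

For $w\in\R^d$ and $h\ge c^2$, write $\rho_h(w)=f(h+|w|^2)$. Let $H_tg(w)=\E g(w+\sqrt t\,\xi)$ be the heat semigroup, so that $\partial_tH_t=\frac12\Delta H_t$. The function $f$ is concave and continuous on $[c^2,\infty)$, and $f(q)=o(q)$ at infinity. All expectations of $f$ below are therefore finite.

\begin{lemma}
\label{lem:fourier}
On every Euclidean space there is a measure $\mathfrak m$ with full support such that $\cE(\mu,\nu)=\int|\hat\mu-\hat\nu|^2\,\mathrm d\mathfrak m$, where hats denote characteristic functions. In particular, $\cE^{1/2}$ is a metric and $\cE$ is jointly convex.
\end{lemma}
\begin{proof}
This is the standard Schoenberg representation. Integrating $f'(q)=\frac1{2\Gamma(\beta)}\int_0^\infty e^{-\lambda q}\lambda^{\beta-1}\mathrm d\lambda$ gives
\[
f(c^2+|x|^2)-f(c^2)=\frac1{2\Gamma(\beta)}\int_0^\infty(1-e^{-\lambda|x|^2})e^{-\lambda c^2}\lambda^{\beta-2}\,\mathrm d\lambda=\int(1-\cos\langle\omega,x\rangle)\,\mathfrak m(\mathrm d\omega),
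\]
where $\mathfrak m$ is the corresponding mixture of the laws $\cN(0,2\lambda I)$. Insert this in the definition of $\cE$.
\end{proof}

\begin{lemma}
\label{lem:sweep}
Let $\bd>0$, $r\ge0$ and $S\sim\pi_r$. Then $\E S=r/\bd$ and
\[
\E\rho_{c^2}(w+\sqrt S\,\xi)=\rho_{c^2+r}(w)\qquad\text{for all }w\in\R^d.
\]
If $\bd>2$, then $\bd^2\Var S\le2(r^2+2c^2r)/(\bd-2)$.
\end{lemma}
\begin{proof}
We may assume $r>0$. Let $R$ solve \eqref{eq:bessel}, and let $S$ be its hitting time of $c^2$.

\emph{Mean.} The process $M_t=R_{t\wedge S}+\bd(t\wedge S)$ is a nonnegative local martingale with bracket $4\int_0^{t\wedge S}R$. Hence $\E R_{t\wedge S}\le R_0$, the bracket is integrable, and $M$ is a martingale. This gives $\bd\,\E(t\wedge S)=R_0-\E R_{t\wedge S}\le r$, so $S<\infty$ almost surely. By It\^o's formula, $R^{1+\bd/2}$ has no drift before $S$. By Fatou's lemma, $R_{t\wedge S}$ is bounded in $L^{1+\bd/2}$, hence uniformly integrable. Letting $t\to\infty$ yields $\bd\,\E S=r$.

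\emph{Variance.} If $\bd>2$, then $R_{t\wedge S}^2+(2\bd-4)\int_0^{t\wedge S}R$ is a nonnegative local martingale. Thus $(2\bd-4)\E\int_0^SR\le R_0^2-c^4=r^2+2c^2r$. It remains to note that $\bd^2\Var S=\E(M_\infty-M_0)^2=4\E\int_0^SR$.

\emph{Identity.} Let $\tilde B$ be an independent Brownian motion in $\R^d$, and set $Q_t=R_t+|w+\tilde B_t|^2$. Before $S$, this process is positive, with drift $d-\bd=2\beta$ and bracket $4\int Q$. Since $2\beta f'(q)+2qf''(q)=0$, the process $f(Q)$ has no drift. Let $T_j$ be the first time at which $R\le c^2+1/j$ or $Q\ge j$. Then $T_j\uparrow S$, $\E f(Q_{T_j})=f(Q_0)$ and $\E Q_{T_j}\le Q_0+2\beta\,\E S$. As $f(q)=o(q)$, the variables $f(Q_{T_j})$ are uniformly integrable. Hence $\E f(c^2+|w+\tilde B_S|^2)=f(Q_0)$, which is the claim.
\end{proof}

\begin{lemma}
\label{lem:diff}
For $h>0$, let $\phi_h=-\partial_h\Delta\rho_h$ and $\psi_h=-\frac12\Delta^2\rho_h$. With $q=h+|w|^2$ and $x=h/q\in(0,1]$,
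\begin{equation}
\label{eq:phi}
\Delta\rho_h=q^{-\beta}(\bd+2\beta x),\qquad \phi_h=\beta q^{-\beta-1}\big(\bd-2+2(\beta+1)x\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\bd\ge2$, then $\phi_h>0$ and $0\le\psi_h\le(d+2)\phi_h$;
\item[(ii)] if $\bd\ge4$, then $\psi_h\ge\bd\,\phi_h$;
\item[(iii)] if $\bd\ge8$, then $\Delta\psi_h\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\nabla\rho_h=q^{-\beta}w$, so $\Delta\rho_h=\bd q^{-\beta}+2\beta hq^{-\beta-1}$, and \eqref{eq:phi} follows. For $a>0$,
\begin{equation}
\label{eq:power}
\Delta q^{-a}=-2aq^{-a-1}\big(d-2a-2+2(a+1)x\big).
\end{equation}
Applying this with $a=\beta$ and $a=\beta+1$ gives
\begin{align}
\psi_h&=\bd\,\phi_h+2\beta(\beta+1)q^{-\beta-1}\,x\big(\bd-4+2(\beta+2)x\big)\label{eq:psi1}\\
&=\beta q^{-\beta-1}\big(\bd(\bd-2)+4(\beta+1)(\bd-2)x+4(\beta+1)(\beta+2)x^2\big).\label{eq:psi2}
\end{align}
Claim (ii) follows from \eqref{eq:psi1}. If $\bd\ge2$, then $\phi_h>0$ by \eqref{eq:phi} and $\psi_h\ge0$ by \eqref{eq:psi2}. Since $x^2\le x\le1$, we also have
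\[
x\big(\bd-4+2(\beta+2)x\big)\le(\bd-2)x+2(\beta+1)x\le\bd-2+2(\beta+1)x .
\]
So \eqref{eq:psi1} gives $\psi_h\le(\bd+2\beta+2)\phi_h=(d+2)\phi_h$, which proves (i). Finally, \eqref{eq:psi2} is a nonnegative combination of the functions $q^{-a}$ with $a\in\{\beta+1,\beta+2,\beta+3\}$. For these exponents $d-2a-2\ge\bd-8$, so (iii) follows from \eqref{eq:power}.
\end{proof}

\paragraph{The case $h=0$.} For $t>0$, derivatives of $H_t\rho_h$ in $t$ and $w$ can be put on the Gaussian density. They are therefore continuous in $(t,h)\in(0,\infty)\times[c^2,\infty)$, and bounded by a multiple of $1+h+|w|^2$, locally uniformly in $t$. This justifies differentiation under the expectations below. When $c=0$, it also extends to $h=0$ all non-strict inequalities between these derivatives. If moreover $\bd>0$, dominated convergence in \eqref{eq:phi} gives $\Delta H_t\rho_0=H_t\Delta\rho_0$, where $\Delta\rho_0=\bd|w|^{-2\beta}$ is locally integrable.

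\section{Proofs of results}

Write $W=U-U'$. The residual is orthogonal to the range of $P^\top$, so
\begin{equation}
\label{eq:orth}
|X-P^\top z|^2=|V|^2+|U-z|^2\qquad\text{for all }z\in\R^d.
\end{equation}
It follows that
\begin{equation}
\label{eq:L}
\cL(s)=\E\big[2H_s\rho_{c^2+|V|^2}(W)-H_{2s}\rho_{c^2}(W)\big]-\E f(c^2+|X-X'|^2).
\end{equation}
This function is continuous on $[0,\infty)$, and for $s>0$,
\begin{equation}
\label{eq:Lprime}
\cL'(s)=\E\big[H_s\Delta\rho_{c^2+|V|^2}(W)-H_{2s}\Delta\rho_{c^2}(W)\big].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:optimal}}

Let $Z^\star=U+\sqrt S\,\xi$. Lemma~\ref{lem:sweep} gives $\E[S\mid X]=|V|^2/\bd$, so $\E|Z^\star|^2=\E|U|^2+d\eps^2/\bd$. Thus $\nu^\star$ has a finite second moment, and $\nu^\star\neq\nu_0$ if $\eps>0$. If $\eps=0$, then $S=0$. This proves (i).

By \eqref{eq:orth} and Lemma~\ref{lem:sweep}, applied conditionally on $X$, for every $z\in\R^d$,
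\[
\E f(c^2+|X-P^\top z|^2)=\E\rho_{c^2+|V|^2}(U-z)=\E f(c^2+|Z^\star-z|^2).
\]
Integrating against $\nu(\mathrm dz)$ shows that the cross terms of $\cE(p_0,P^\top_\#\nu)$ and $\cE(\nu^\star,\nu)$ agree. The terms that involve only $\nu$ agree because $P^\top$ is an isometry. The difference of the two discrepancies therefore does not depend on $\nu$. Taking $\nu=\nu^\star$ shows that it equals $\cL^\star$, which is \eqref{eq:pythagoras}. Uniqueness follows from Lemma~\ref{lem:fourier}.

Enlarging the range of $P^\top$ increases $\bd$ and decreases $|V|$, so it lowers both the drift and the initial value in \eqref{eq:bessel}. Two solutions driven by the same Brownian motion, with ordered constant drifts and ordered initial values, stay ordered \citep[Theorem~IX.3.7]{revuz}. Their hitting times are then ordered, which proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

\paragraph{Part (i).} Here $\bd\ge2$. By Lemma~\ref{lem:diff}(i), the function $\Delta\rho_h$ is superharmonic in $w$ and strictly decreasing in $h$. So for $t>0$ and $h\ge c^2$,
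\[
0\le H_t\Delta\rho_h(W)\le\Delta\rho_h(W)\le\Delta\rho_{c^2}(W)\le d\,(c^2+|W|^2)^{-\beta}.
\]
The last variable is integrable by assumption. In particular, $c^2+|W|^2>0$ almost surely, so $H_t\Delta\rho_h(W)\to\Delta\rho_h(W)$ as $t\to0$. Dominated convergence in \eqref{eq:Lprime} gives
\[
\cL'(0)=\lim_{s\downarrow0}\cL'(s)=-\E\int_{c^2}^{c^2+|V|^2}\phi_h(W)\,\mathrm dh<0 .
\]
A bounded density implies the integrability assumption because $2\beta<d$.

\paragraph{Part (ii).} Here $\bd<2$. The function $g=\rho_{c^2+1}-\rho_{c^2}$ is bounded and continuous. By \eqref{eq:phi}, there is $L>0$ such that $\Delta g=-\int_{c^2}^{c^2+1}\phi_h\,\mathrm dh>0$ on $\{|w|\ge L\}$. Let $\lambda_0$ be a smooth density supported in the unit ball, and let $\lambda_1$ be its translate by a vector of norm $L+2$.

Define $X=(U,V)\in\R^d\times\R$ as follows. With probability $1-\eta$, let $U\sim\lambda_0$ and $V=0$. With probability $\eta$, let $U\sim\lambda_1$ and let $V$ be an independent random sign. Then $V$ is uncorrelated with $U$, $\Var V=\eta$ and $\Cov U\succeq\Cov\lambda_0$. So $U$ is the PCA code when $\eta$ is small. By \eqref{eq:L},
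\begin{equation}
\label{eq:counter}
\cL(s)-\cL(0)=2\eta\big[(1-\eta)\ell_0(s)+\eta\,\ell_1(s)\big]+\cE(\nu_s,\nu_0),\qquad \ell_j(s)=\int(H_sg-g)\,k_j,
\end{equation}
where $k_j$ is the density of $U_1-U_j'$ for independent $U_1\sim\lambda_1$ and $U_j'\sim\lambda_j$.

Each $k_j$ is smooth and compactly supported, so $\ell_j'(s)=\frac12\int H_sg\,\Delta k_j$ is bounded and continuous. Also $\ell_0'(0)=\frac12\int k_0\,\Delta g>0$, because $k_0$ is supported in $\{|w|\ge L\}$. Hence there is $s_0>0$ such that the bracket in \eqref{eq:counter} is positive on $(0,s_0]$ for all small $\eta$.

For $s\ge s_0$, the bracket is at least $-2\|g\|_\infty$. The supports of the laws $\nu_0$ are bounded uniformly in $\eta$, so $|\hat\nu_0|\ge1/2$ on a fixed ball $\mathcal B$ around the origin. By Lemma~\ref{lem:fourier},
\[
\cE(\nu_s,\nu_0)\ge\frac14\int_{\mathcal B}\big(1-e^{-s_0|\omega|^2/2}\big)^2\,\mathfrak m(\mathrm d\omega)>0 .
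\]
This bound does not depend on $\eta$. So \eqref{eq:counter} is positive for all $s>0$ once $\eta$ is small enough. \qed

\subsection{Proof of Theorem~\ref{thm:window}}

We determine the sign of the integrand in \eqref{eq:Lprime} pointwise. Fix $s>0$, $w\in\R^d$ and $r>0$, and set
\[
J(\theta)=H_{(2-\theta)s}\,\Delta\rho_{c^2+\theta r}(w),\qquad\theta\in[0,1].
\]
When $W=w$ and $|V|^2=r$, the integrand equals $J(1)-J(0)$. The function $J$ is continuous on $[0,1]$, and for $\theta>0$,
\[
J'(\theta)=H_{(2-\theta)s}\big(s\,\psi_{c^2+\theta r}-r\,\phi_{c^2+\theta r}\big)(w).
\]
Since $\bd\ge4$, Lemma~\ref{lem:diff} gives $0<\bd\,\phi_h\le\psi_h\le(d+2)\phi_h$. Hence $J(1)-J(0)$ is negative if $s<r/(d+2)$ and positive if $s>r/\bd$. For $r=0$, the integrand is $(H_s-H_{2s})\Delta\rho_{c^2}(w)$, which is nonnegative because $\psi_h\ge0$.

As $V\ne0$ with positive probability, we obtain $\cL'(s)<0$ for $0<s<\eps_-^2/(d+2)$ and $\cL'(s)>0$ for $s>\eps_+^2/\bd$. \qed

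\subsection{Proof of Theorem~\ref{thm:efficiency}}

By \eqref{eq:pythagoras}, the ratio equals $\cE(\nu^\star,\nu_{\bar s})/\cE(\nu^\star,\nu_0)$. Since $\kappa<1$, we have $\E[|V|^4\mid U]\le4\eps^4$ and $\E[|V|^2\mid U]\le2\eps^2$. Lemma~\ref{lem:sweep} then gives
\begin{equation}
\label{eq:zeta}
\E\big[(S/\bar s-1)^2\mid U\big]\le\kappa+\frac{2\,\E[|V|^4+2c^2|V|^2\mid U]}{(\bd-2)\eps^4}\le\zeta .
\end{equation}

\paragraph{General case.} Let $g_w(t)=H_t\rho_{c^2}(w)$. For $h>0$ we have $-\partial_t^2H_t\rho_h=\frac12H_t\psi_h$. By Lemma~\ref{lem:diff}(i) and (iii), the function $-g_w''$ is thus nonnegative and non-increasing on $(0,\infty)$. With oriented integrals,
\begin{align*}
\cE(\nu^\star,\nu_{\bar s})&=\E\big[g_W(S+\bar s)+g_W(\bar s+S')-g_W(S+S')-g_W(2\bar s)\big]\\
&=\E\int_{\bar s}^{S}\!\int_{\bar s}^{S'}-g_W''(a+b)\,\mathrm db\,\mathrm da .
\end{align*}
In the same way, $\cE(\nu_0,\nu_{\bar s})=\E I(W)$, where $I(w)=\int_0^{\bar s}\!\int_0^{\bar s}-g_w''(a+b)\,\mathrm db\,\mathrm da\ge0$.

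A uniform point between $\bar s$ and $S$ is stochastically larger than a uniform point of $[0,\bar s]$. By monotonicity, the average of $-g_W''(a+b)$ over the first rectangle is at most its average over $[0,\bar s]^2$. Conditioning on $(U,U')$ and using \eqref{eq:zeta}, we get
\[
\cE(\nu^\star,\nu_{\bar s})\le\E\big[|S/\bar s-1|\,|S'/\bar s-1|\,I(W)\big]\le\zeta\,\cE(\nu_0,\nu_{\bar s}).
\]
The triangle inequality now yields $(1-\sqrt\zeta)\,\cE(\nu^\star,\nu_{\bar s})^{1/2}\le\sqrt\zeta\,\cE(\nu^\star,\nu_0)^{1/2}$, as claimed.

\paragraph{Independent case.} Put $y=|\omega|^2/2$. Then $\hat\nu^\star(\omega)=\hat\nu_0(\omega)\,\E e^{-Sy}$ and $\hat\nu_{\bar s}(\omega)=\hat\nu_0(\omega)e^{-\bar sy}$. The function $\varphi(a)=(1-e^{-ay})/a=\int_0^ye^{-au}\mathrm du$ is convex and non-increasing. Jensen's inequality for the weight $S/\bar s$, together with $\E S^2\le(1+\zeta)\bar s^2$, gives
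\[
1-\E e^{-Sy}=\E[S\varphi(S)]\ge\bar s\,\varphi\big((1+\zeta)\bar s\big)\ge\frac{1-e^{-\bar sy}}{1+\zeta}.
\]
Since also $\E e^{-Sy}\ge e^{-\bar sy}$, we obtain $0\le\E e^{-Sy}-e^{-\bar sy}\le\zeta(1-\E e^{-Sy})$. Therefore $|\hat\nu^\star-\hat\nu_{\bar s}|\le\zeta|\hat\nu^\star-\hat\nu_0|$, and Lemma~\ref{lem:fourier} concludes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:general}}

In this proof, $\rho_h$ is regarded as a function on $\R^D$. Let $Z=GU$ and $W=Z'-Z$, and put $\iota=0$ in case (i) and $\iota=1$ in case (ii). The residual is orthogonal to the range of $G$, so up to a constant,
\[
\cE(X,Y_s)=2\,\E\rho_{c^2+|V|^2}(Y_s'-Z)-\E\rho_{c^2}(Y_s'-Y_s).
\]
As $c>0$, the Hessian of $\rho_h$ is continuous and bounded uniformly in $h\ge c^2$. We may therefore differentiate at $s=0$ by Taylor's formula. By symmetry, $\E\langle W,\nabla\rho_{c^2}(W)\rangle=2\,\E\langle Z',\nabla\rho_{c^2}(W)\rangle$. The derivative thus equals $\E[J(c^2+|V|^2)-J(c^2)]$, where, with $q=h+|W|^2$,
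\begin{align*}
J(h)&=\tr\big(GG^\top\nabla^2\rho_h(W)\big)-\iota\langle Z',\nabla\rho_h(W)\rangle\\
&=q^{-\beta}\big(\|G\|_F^2-\iota\langle Z',W\rangle\big)-2\beta q^{-\beta-1}|G^\top W|^2 .
\end{align*}
Since $2(\beta+1)=4-\alpha$,
\[
J'(h)=-\beta q^{-\beta-1}\Big(\|G\|_F^2-\iota\langle Z',W\rangle-(4-\alpha)\frac{|G^\top W|^2}{q}\Big).
\]
This is negative, because $|G^\top W|^2<\|G\|_\op^2\,q$ and, in case (ii), $\langle Z',W\rangle\le2M^2$. \qed

\subsection{Proof of Theorem~\ref{thm:frechet}}

We use the following facts about positive definite matrices $\Sigma_1,\Sigma_2$ \citep[see][]{bhatia}. The matrix
\[
T=\Sigma_1^{-1/2}(\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{1/2}\Sigma_1^{-1/2}
\]
satisfies $T\Sigma_1T=\Sigma_2$, and the gradient of $d_F^2(\Sigma_1,\Sigma_2)$ in $\Sigma_1$ is $I-T$. The square root is operator monotone, so $T\succeq I$ if $\Sigma_2\succeq\Sigma_1$, and $T\preceq I$ if $\Sigma_2\preceq\Sigma_1$.

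\paragraph{Part (i).} Let $C=AG\Cov(U)G^\top A^\top$, so that $\Cov(AY_s)=C+sN$ and $\Cov(AX)=C+R$. The matrices $C$ and $N$ have the same range $\mathcal H$, namely that of $AG$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. Up to a constant, $F_A(s)=d_F^2(C+sN,\,C+\Pi R\Pi)$, and both matrices are positive definite on $\mathcal H$. With $T_s$ the corresponding matrix on $\mathcal H$,
\begin{equation}
\label{eq:Fprime}
F_A'(s)=\tr\big(N(I-T_s)\big).
\end{equation}
As $R\succeq0$, the conditions $NR=0$ and $\Pi R\Pi=0$ are equivalent. If they hold, then $T_s\preceq I$ and $F_A'\ge0$. If they fail, then $T_0\succeq I$ and $T_0\ne I$. Since $N\succ0$ on $\mathcal H$, this gives $F_A'(0)<0$.

The quantity $\tr(NR)$ is a polynomial in $A$. It is positive when $A$ has a single nonzero row $a^\top$ with $G^\top a\ne0$ and $\Cov(V)a\ne0$, and such an $a$ exists. Its zero set is therefore Lebesgue-null.

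\paragraph{Part (ii).} For $\Sigma\succeq0$, a standard Gaussian vector $g$ and $v>0$, the Hanson--Wright inequality states that $|g^\top\Sigma g-\tr\Sigma|\le C_1(\|\Sigma\|_F\sqrt v+\|\Sigma\|_\op v)$ with probability at least $1-2e^{-v}$, where $C_1$ is universal \citep[Theorem~6.2.1]{vershynin}. Apply it with $v=u+m\log9$ to $g=A^\top z$, where $z$ runs over a $1/4$-net of the unit sphere of $\R^m$ with at most $9^m$ points. Take $\Sigma=GG^\top$ and $\Sigma=\Cov V$, and use $\|\Sigma\|_F^2\le\|\Sigma\|_\op\tr\Sigma$. For $C_0$ large enough, with probability at least $1-4e^{-u}$,
\[
\|s_1N-\eps^2I\|_\op\le\eta\eps^2,\qquad\|R-\eps^2I\|_\op\le\eta\eps^2 .
\]
On this event $\mathcal H=\R^m$. If $s/s_1<\frac{1-\eta}{1+\eta}$, then $sN\prec R$, and \eqref{eq:Fprime} is negative. If $s/s_1>\frac{1+\eta}{1-\eta}$, then $sN\succ R$, and \eqref{eq:Fprime} is positive. This locates $s^\star$.

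Let $\Sigma_0=C+\frac12\eps^2I$, so that $C\preceq\Sigma_0\preceq C+R$. By the gradient formula, $d_F^2(\cdot,C)$ is non-decreasing along the segment from $\Sigma_0$ to $C+R$. Denoting the eigenvalues of $C$ by $\lambda_i$, we get
\[
F_A(0)\ge\sum_i\Big(\sqrt{\lambda_i+\eps^2/2}-\sqrt{\lambda_i}\Big)^2\ge\frac{\eps^4}{16}\tr\Sigma_0^{-1}.
\]
Next, let $\Sigma_1=C+s_1N$, $\Sigma_2=C+R$ and $M=\Sigma_1^{1/2}-\Sigma_2^{1/2}$. The trace of $\Sigma_1^{1/2}\Sigma_2^{1/2}$ is at most its nuclear norm, so $F_A(s_1)\le\|M\|_F^2$. We also have $\Sigma_1^{1/2}M+M\Sigma_2^{1/2}=\Sigma_1-\Sigma_2$. Reading this equation entrywise, in an eigenbasis of $\Sigma_1$ on the left and of $\Sigma_2$ on the right, gives
\[
\|M\|_F^2\le\|(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2\le4\eta^2\eps^4\tr\Sigma_0^{-1}\le64\,\eta^2F_A(0).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

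We replace fluctuations by noise of the same size in new coordinates. Let $e_j$ be uniform on the unit sphere of $\R^j$ and independent of the other variables. For a function $m$ of $K$ and a number $\tau\ge0$, put $[m,\tau]=(m,\sqrt\tau\,e_j)\in\R^{D+j}$. Identify $Z\in\R^D$ with $(Z,0)$. As $j\to\infty$, $\langle e_j,e_j'\rangle\to0$ in probability, and all limits below follow by dominated convergence. In particular,
\[
\cE\big([m_X,\tau_X],[m_Y,\tau_Y]\big)\to\Lambda^2 .
\]
By joint convexity, the discrepancy between two laws is at most the mean discrepancy between their conditional laws given $K$. For $Z\in\{X,Y\}$, this gives
\begin{align*}
\limsup_j\cE\big(Z,[m_Z,\tau_Z]\big)&\le2\,\E f(c^2+|Z-m_Z|^2+\tau_Z)-\E f(c^2+|Z-\tilde Z|^2)-f(c^2+2\tau_Z)\\
&\le\delta_Z^2,
\end{align*}
where the last step is Jensen's inequality. The first claim follows from the triangle inequality for $\cE^{1/2}$.

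The same conditioning and the concavity of $f$ give
\[
\limsup_j\cE\big([m_X,\tau_X],[m_Y,\tau_X]\big)\le2\,\E\big[f(c^2+2\tau_X+|m_X-m_Y|^2)-f(c^2+2\tau_X)\big]\le\gamma^2 .
\]
Hence $|\Lambda-\Lambda_0|\le\gamma$, where $\Lambda_0^2$ is the limit of $\cE([m_Y,\tau_X],[m_Y,\tau_Y])$. Put $Q=c^2+|m_Y-m_Y'|^2+\tau_X+\tau_Y$ and $h=|\tau_X-\tau_Y|$. Then
\[
\Lambda_0^2=\E\big[2f(Q)-f(Q+h)-f(Q-h)\big]=\E\int_{-h}^h(h-|u|)\,|f''(Q+u)|\,\mathrm du .
\]
This vanishes if $h=0$. The function $|f''(q)|=\frac\beta2q^{-\beta-1}$ is convex, so $\Lambda_0^2\ge\frac\beta2h^2(\E Q)^{-\beta-1}$. Finally, $\E Q\le c^2+\tau_X+2\tr\Cov Y$. \qed

\paragraph{Proof of Corollary~\ref{cor:examples}.} For the energy distance,
\[
\delta_Z^2=\sqrt{2\tau_Z}-\E|Z-\tilde Z|\le\frac{\Var|Z-\tilde Z|}{\sqrt{2\tau_Z}} .
\]
For (i), take $K=U$ and $Y=P^\top(U+\sqrt s\,\xi)$. Then $m_X=m_Y$, $\tau_X=\eps^2$ and $\tau_Y=sd$. The Gaussian Poincar\'e inequality gives $\Var|X-\tilde X|\le2\|\Cov V\|_\op$ and $\Var|Y-\tilde Y|\le2s$. Hence $\delta_X^2\le\sqrt2\,\eps/k$. At $s=\eps^2/d$, we have $\Lambda=0$ and $\delta_Y^2\le\sqrt2\,\eps/d$, which gives the first bound. At $s=0$, we have $\delta_Y=0$ and $\tau_X+2\tr\Cov Y\le2\tr\Cov X$, which gives the second.

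For (ii), the formula for $\Lambda$ is immediate. The Poincar\'e inequality tensorizes over $(X,\xi,\tilde X,\tilde\xi)$. It gives $\Var|X-\tilde X|\le2C_P$ and $\Var|Y-\tilde Y|\le2L_G^2(b_t^2L_E^2C_P+a_t^2)$. \qed

\end{document}
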